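# Sharp Permutation Sizes for the Kernel-based Partial Permutation Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many components the partial permutation test of Li, Jiang and Liu can permute while remaining valid for every test statistic. Their Gaussian process regression model has prior variance of order $n^{\gamma-1}$ and kernel eigenvalues $O(k^{-\rho})$. They proved asymptotic validity for permutation sizes $b_n=O(n^\kappa)$ with $0<\kappa<1-1/\rho-\gamma$. First, we show that validity over this class of kernels holds if and only if $n^{2\gamma}\sum_{j=n-b_n+1}^n j^{-2\rho}\to0$. Thus all but a vanishing fraction of the components can be permuted whenever $\gamma<\rho-1/2$. Second, we determine the worst-case size inflation up to constants in finite samples, and find its exact limit at the threshold. Third, for a class containing the Matérn kernels, the enlarged permutation sizes attain the minimax separation rate, which no statistic can attain when $b_n=o(n)$. We also give a data-driven permutation size with a finite-sample guarantee, and extensions to fixed functions and correlated noises.

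## 1. Introduction

Many comparative studies ask whether a response depends on covariates in the same way in several groups, such as the arms of a trial. Classical nonparametric answers use empirical processes of residuals (Neumeyer and Dette, 2003; Pardo-Fernández et al., 2007). More recently, Yan et al. (2025) and Sun and Dubey (2026) combined kernel statistics with machine-learning estimates. Each of these methods calibrates a particular statistic. For linear models, Wen et al. (2022) and Guan (2023) constructed permutation tests with finite-sample guarantees.

Li, Jiang and Liu (2023), henceforth LJL, proposed a nonparametric test that accepts an arbitrary statistic. It expands the response in the eigenvectors of a kernel matrix and permutes the last $b_n$ coefficients. Their main result for general kernels, Theorem 4, concerns a Gaussian process regression (GPR) model. It gives asymptotic validity when

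$$\gamma<1-1/\rho,\qquad b_n=O(n^\kappa),\qquad 0<\kappa<1-1/\rho-\gamma. \tag{1}$$

Under (1), only a vanishing fraction of the coefficients is permuted. The prior must also shrink with $n$, so the ordinary GPR model, $\gamma=1$, is excluded for every kernel. We know of no later work that enlarges this range.

In this paper, we replace (1) by a necessary and sufficient condition, for the same test and under the same assumptions. We then show that the enlargement changes the rate at which the test detects heterogeneity, and that a nearly maximal permutation size can be chosen from the data.

Several ingredients come from earlier work. Total variation bounds on the size of a resampling test appear in LJL, Berrett et al. (2020), and Barber and Janson (2022). Ordering an orbit by likelihood is due to Lehmann and Stein (1949). The trace bound behind Lemma A3 appears in Shawe-Taylor et al. (2005).

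Section 2 fixes notation. Sections 3 and 4 treat the null and alternative hypotheses. Section 5 chooses the permutation size, Section 6 allows correlated noises, and Section 7 discusses limitations. All proofs are in the Supplementary Material.

## 2. Notations, Hypotheses, and the Partial Permutation Test

### 2.1. Kernels and Problem Formulation

We observe responses $Y_i$, covariates $X_i$ and group labels $Z_i$ for $1\le i\le n$, collected in $Y$, $X$ and $Z$. The $X_i$ are i.i.d. from a law $\mu$ with compact support $\mathcal X\subset\mathbb R^d$.

A *kernel* is a continuous, symmetric, positive semidefinite function on $\mathcal X^2$. It has a Mercer expansion $K(x,x')=\sum_k\lambda_k\psi_k(x)\psi_k(x')$, where $\lambda_1\ge\lambda_2\ge\cdots$ and the $\psi_k$ are orthonormal in $L^2(\mu)$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space (RKHS). Throughout, $\rho>1$.

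The null GPR model of LJL is

$$\tilde H_0:\quad Y_i=f(X_i)+\varepsilon_i,\qquad \varepsilon_i\mid X,Z\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_0^2),\qquad f\sim\mathrm{GP}(0,\delta_0^2n^{\gamma-1}K), \tag{2}$$

with $f$ independent of $(X,Z,\varepsilon)$. We allow any $\gamma\in\mathbb R$, and put $\tau=\delta_0^2/\sigma_0^2>0$ and $\xi_n=\tau n^{\gamma-1}$.

Some results concern *regular* kernels, meaning that for some constant $A$,

$$\lambda_k\asymp k^{-\rho},\qquad \sup_x\sum_{k\le N}\psi_k(x)^2\le AN\quad(N\ge1). \tag{3}$$

One example is $\sum_k2k^{-\rho}\cos(\pi kx)\cos(\pi kx')$ with $\mu$ uniform on $[0,1]$. Another is the Matérn kernel of smoothness $\nu$ on $[0,1]^d$, when $\mu$ has a density bounded away from zero and infinity. Its RKHS is a Sobolev space and $\rho=1+2\nu/d$. The second condition in (3) then follows from the Gagliardo–Nirenberg inequality $\|g\|_\infty\lesssim\|g\|_K^{1/\rho}\|g\|_\mu^{1-1/\rho}$, applied on the span of $\psi_1,\dots,\psi_N$.

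### 2.2. The Test and Its Worst-Case Size

Let $K_n=(K(X_i,X_j))$ have eigenvalues $c_1\ge\dots\ge c_n$ and orthonormal eigenvectors $e_1,\dots,e_n$, chosen measurably in $X$. Let $\Gamma=(e_1,\dots,e_n)$ and $W=\Gamma^\top Y$. For a permutation size $b=b_n$, put $m=m_n=n-b$. Let $\Gamma_2$ consist of the last $b$ columns of $\Gamma$, and put $V=\Gamma_2^\top Y$.

The *discrete* test draws $G$ uniformly from the $b\times b$ permutation matrices. The *continuous* test draws $G$ uniformly from the orthogonal group. Replacing $V$ by $GV$, with $W_1,\dots,W_m$ fixed, gives a response $Y^{\rm p}$. For a statistic $T$, the $p$-value is

$$p=\Pr\{T(X,Y^{\rm p},Z)\ge T(X,Y,Z)\mid X,Y,Z\}.$$

Our results apply to both tests unless stated otherwise. Under (2), define

$$\mathrm{size}_n(\alpha)=\sup_T\Pr(p\le\alpha),\qquad \mathrm{size}_n(\alpha\mid X)=\sup_T\Pr(p\le\alpha\mid X,Z).$$

We call the test *asymptotically valid* if $\limsup_n\mathrm{size}_n(\alpha)\le\alpha$ for all $\alpha\in(0,1)$. Finally, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(\alpha)$.

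## 3. Partial Permutation Test under the Null Hypothesis

### 3.1. A Necessary and Sufficient Condition for Large-Sample Validity

Given $(X,Z)$, the $W_j$ are independent centered Gaussians with variances

$$v_j=\sigma_0^2(1+\xi_nc_j).$$

Intuitively, $\xi_nc_j$ is at most of order $n^\gamma j^{-\rho}$, and small changes in independent variances are detectable according to their sum of squares. This suggests the quantity

$$\Delta_n=n^\gamma\Big(\sum_{j=n-b_n+1}^n j^{-2\rho}\Big)^{1/2}.$$

**Theorem 1.** Consider model (2).

(i) If $\lambda_k\le Mk^{-\rho}$ for all $k$, then for all $n$, $b_n$ and $\alpha$,
$$\mathrm{size}_n(\alpha)\le\alpha+C_\rho M\tau\Delta_n,$$
where $C_\rho$ depends only on $\rho$.

(ii) Suppose $b_n\ge2$ and $\Delta_n\not\to0$. With $\mu$ uniform on $[0,1]$, there is a kernel, not depending on $n$, such that $\lambda_k=O(k^{-\rho})$ and the test is not asymptotically valid. If $b_n\to\infty$, then for this kernel $\limsup_n\mathrm{size}_n(\alpha)>\alpha$ for every $\alpha\in(0,1)$. If also $\limsup_n\Delta_n=\infty$, then $\limsup_n\mathrm{size}_n(\alpha)=1$.

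(iii) If $\gamma<\rho-1/2$, the conclusions of (ii) hold for every regular kernel.

Hence, for $b_n\ge2$, the test is asymptotically valid for all kernels with $\lambda_k=O(k^{-\rho})$ **if and only if** $\Delta_n\to0$. The condition takes the following forms.

| Range of $\gamma$ | When $\Delta_n\to0$ |
|---|---|
| $\gamma<0$ | always |
| $0\le\gamma<\rho-1/2$ | $(n-b_n)/n^{2\gamma/(2\rho-1)}\to\infty$ |
| $\rho-1/2\le\gamma<\rho$ | $b_n=o(n^{2(\rho-\gamma)})$ |
| $\gamma\ge\rho$ | never |

For example, the kernel $e^{-|x-x'|}$ on $[0,1]$ has $\rho=2$. At $\gamma=1/5$, condition (1) permutes fewer than $n^{3/10}$ components. Theorem 1 permutes all but $m_n$ of them, for any $m_n\gg n^{2/15}$. At $\gamma=1$, where (1) does not apply, the exact requirement is $m_n\gg n^{2/3}$.

### 3.2. Worst-Case Size in Finite Samples

Theorem 1 rests on a two-sided bound that holds for every kernel matrix. Define

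$$\bar v_b=\frac1b\sum_{j>n-b}v_j,\qquad D_b=\Big\{\sum_{j>n-b}\Big(\frac{v_j}{\bar v_b}-1\Big)^2\Big\}^{1/2}.$$

Put $\alpha_b=\alpha$ for the continuous test and $\alpha_b=\lfloor\alpha\,b!\rfloor/b!$ for the discrete test.

**Theorem 2.** Under (2), for every design, $2\le b\le n$ and $\alpha\in(0,1)$,

$$\frac{\alpha_b(1-\alpha_b)}{400}\min(D_b,1)\ \le\ \mathrm{size}_n(\alpha\mid X)-\alpha_b\ \le\ \min(D_b,1). \tag{4}$$

If $D_b\ge1$, then also $\mathrm{size}_n(\alpha\mid X)\ge1-11/(\alpha D_b^{1/5})$. Moreover, $\mathrm{size}_n(\alpha)=\mathbb E\,\mathrm{size}_n(\alpha\mid X)$.

Thus, for any individual kernel and any $b_n\ge2$, the test is asymptotically valid exactly when $D_{b_n}\to0$ in probability.

### 3.3. Special Case: Permutation Sizes at the Threshold

At the boundary of the second row of the table, the worst-case size has an explicit limit.

**Theorem 3.** Let $K$ be regular with $k^\rho\lambda_k\to M$. Let $0<\gamma<\rho-1/2$ and $m_n/n^{2\gamma/(2\rho-1)}\to t\in(0,\infty)$. Then

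$$\mathrm{size}_n(\alpha)\to\Phi\Big(z_\alpha+\frac{M\tau\,t^{1/2-\rho}}{\sqrt{4\rho-2}}\Big).$$

### 3.4. Special Case: Fixed Functional Relationship

Now replace $f$ in (2) by a fixed function $f_0$. For a function $g$, write $\mathbf g=(g(X_i))_{i\le n}$. Let $\omega=\|\Gamma_2^\top\mathbf f_0\|^2/\sigma_0^2$. The correction in Theorem 3 of LJL needs $b_n\omega\to0$ in order to vanish. The factor $b_n$ can be removed.

**Proposition 1.** For every statistic, $\Pr(p\le\alpha\mid X,Z)\le\Phi(z_\alpha+\sqrt\omega)$. For the continuous test, this bound is attained in the limit $b\to\infty$ with $\omega>0$ fixed. If $\lambda_k\le Mk^{-\rho}$, then

$$\Pr(p\le\alpha)\le\alpha+C_\rho\,\sigma_0^{-1}\|f_0\|_K\{Mn(m+1)^{-\rho}\}^{1/2}.$$

Retaining $m_n\gg n^{1/\rho}$ components therefore gives validity uniformly over RKHS balls. For comparison, Corollary 2 of LJL truncates the kernel and, when $\rho>2$, retains on the order of $n^{2/\rho}$ components.

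## 4. Partial Permutation Test under Alternative Hypotheses

Take two groups, with labels coded as $s_i\in\{-1,1\}$. Assume that the $(X_i,s_i)$ are i.i.d. and that $\mathrm{Var}(s_i\mid X_i)\ge\kappa_0>0$. The covariate laws of the groups may otherwise differ arbitrarily. With $f$ and $\varepsilon$ as in (2), consider

$$Y_i=f(X_i)+s_ig(X_i)+\varepsilon_i,\qquad g\in\mathcal A(r)=\{g:\|g\|_K\le1,\ \|g\|_\mu\ge r\}.$$

The minimax separation rate for such classes is $r_n^*=n^{-\rho/(2\rho+1)}$ (Ingster, 1993; Xing et al., 2020). Section 4.2 of LJL reaches this rate with a truncated kernel, the F statistic and exactly balanced covariates. We ask when the test with the kernel $K$ itself reaches it while being valid for all statistics.

Let $S=\mathrm{diag}(s_i)$, $J=\lceil n^{2/(2\rho+1)}\rceil$ and $\Pi_0=\Gamma_2(I_b-\mathbf 1\mathbf 1^\top/b)\Gamma_2^\top$. Let $\Pi$ be the orthogonal projection onto the span of $\Pi_0Se_1,\dots,\Pi_0Se_J$.

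**Theorem 4.** Let $K$ be regular, $\Delta_n\to0$ and $\alpha\in(0,1)$.

(i) If $m_n=o(n/\log n)$ and $r_n/r_n^*\to\infty$, then the statistic $T=\|\Pi Y\|^2$ satisfies
$$\inf_{g\in\mathcal A(r_n)}\Pr\nolimits_g(p\le\alpha)\to1.$$

(ii) If the $s_i$ are fair signs independent of $X$ and $r_n=o\{(nb_n)^{-\rho/(4\rho+2)}\}$, then every sequence of statistics satisfies
$$\limsup_n\inf_{g\in\mathcal A(r_n)}\Pr\nolimits_g(p\le\alpha)\le\alpha.$$

By (ii), no statistic attains the minimax rate when $b_n=o(n)$. Under (1), the rate is worse by a factor of order at least $n^{(1-\kappa)\rho/(4\rho+2)}$. In contrast, for $0\le\gamma<\rho-1/2$, every choice

$$n^{2\gamma/(2\rho-1)}\ll m_n\ll n/\log n$$

gives both validity for all statistics and the minimax rate.

## 5. Implementation: Choice of Permutation Size

The threshold in Theorem 1 depends on unknown parameters. LJL suggest a plug-in choice of $b$, but their theorems do not cover a size that depends on $Y$. We use a rule whose outcome is unchanged by the permutations it selects.

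Assume $n\ge2$ and $c_1>0$. Let $\bar c_b$ be the mean of the last $b$ eigenvalues. For a tolerance $\eta\in(0,1)$, define

$$d_b^2=\sum_{j>n-b}(c_j-\bar c_b)^2,\qquad \hat v_b=\frac1b\sum_{j>n-b}W_j^2,\qquad \hat D_b=\frac{W_1^2d_b}{c_1\hat v_b},$$

$$\hat b=\max\{1\le b\le n-1:\hat D_b\le\eta\}.$$

The maximum exists because $d_1=0$. Let $\hat p$ be the $p$-value computed with permutation size $\hat b$.

**Theorem 5.** Under (2), for every kernel, design, statistic and value of $(\sigma_0,\delta_0,\gamma)$,

$$\Pr(\hat p\le\alpha\mid X,Z)\le\alpha+4\eta^{1/3}.$$

Suppose also that $\lambda_1>0$, $\lambda_k=O(k^{-\rho})$, $\gamma\ge0$ and $\eta=\eta_n$. Then $\Pr(\hat b\ge b_n)\to1$ for every sequence $b_n\le n-1$ with $\Delta_n=o(\eta_n)$.

For instance, $\eta_n=1/\log n$ gives asymptotic validity for every $\gamma$. When $0\le\gamma<\rho-1/2$, it retains at most $\lceil n^{2\gamma/(2\rho-1)}\log^2n\rceil$ components with probability tending to one, without knowledge of $\gamma$ or $\rho$.

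## 6. Extension to Correlated Noises

Let $\varepsilon\mid X,Z\sim\mathcal N(0,\sigma_0^2\Sigma)$ in (2), with $\Sigma$ known, nonrandom and positive definite. Following LJL, apply the test to $\Sigma^{-1/2}Y$ and $\Sigma^{-1/2}K_n\Sigma^{-1/2}$.

**Corollary 1.** If $\lambda_k\le Mk^{-\rho}$, then $\mathrm{size}_n(\alpha)\le\alpha+C_\rho M\tau\Delta_n/\lambda_{\min}(\Sigma)$.

When $\lambda_{\min}(\Sigma)\gtrsim n^{-\zeta}$, the table in Section 3.1 therefore applies with $\gamma+\zeta$ in place of $\gamma$. This improves Theorem 9 of LJL. The case $\Sigma=n^{-\zeta}I$ reduces to Theorem 1, so the new range is sharp.

## 7. Discussion

Our necessity results concern validity for all statistics. A particular statistic may remain valid beyond the threshold. For $\gamma\ge\rho-1/2$, the kernel in Theorem 1(ii) depends on the sequence $(b_n)$, and a given kernel may allow more. Theorem 2 is then the exact criterion.

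The threshold is specific to permutations and rotations. Flipping the signs of the $W_j$, as in the spectral randomization of Wagner and Dray (2015), preserves their law under (2) exactly. That is a different test, whose power we have not studied. Our results also leave open the cases of non-Gaussian noises and of kernel parameters estimated from the same responses.

## References

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1275–1294.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50, 2514–2544.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B* 82, 175–197.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

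Guan, L. (2023). A conformal test of linear models via permutation-augmented regressions. arXiv:2309.05482.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. *Ann. Math. Statist.* 20, 28–45.

Li, X., Jiang, B. and Liu, J. S. (2023). Kernel-based partial permutation test for detecting heterogeneous functional relationship. *J. Amer. Statist. Assoc.* 118. Numbering follows arXiv:2110.15406.

Neumeyer, N. and Dette, H. (2003). Nonparametric comparison of regression curves: an empirical process approach. *Ann. Statist.* 31, 880–920.

Pardo-Fernández, J. C., Van Keilegom, I. and González-Manteiga, W. (2007). Testing for the equality of $k$ regression curves. *Statist. Sinica* 17, 1115–1137.

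Shawe-Taylor, J., Williams, C. K. I., Cristianini, N. and Kandola, J. (2005). On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inform. Theory* 51, 2510–2522.

Sun, A. and Dubey, P. (2026). Neyman-orthogonal kernel tests for equality of regression functions with implications for causal inference. arXiv:2612.25940.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

Wagner, H. H. and Dray, S. (2015). Generating spatially constrained null models for irregularly spaced data using Moran spectral randomization methods. *Methods Ecol. Evol.* 6, 1169–1178.

Wen, K., Wang, T. and Wang, Y. (2022). Residual permutation test for regression coefficient testing. arXiv:2211.16182.

Xing, X., Liu, M., Ma, P. and Zhong, W. (2020). Minimax nonparametric parallelism test. *J. Mach. Learn. Res.* 21, 1–47.

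Yan, J., Li, Z., Ning, Y. and Chen, Y. (2025). Machine-learning-assisted comparison of regression functions. arXiv:2510.24714.

# Supplementary Material

Appendix A1 proves Theorem 2. Appendix A2 proves Theorem 1, Proposition 1 and Corollary 1. Appendices A3–A5 prove Theorems 3–5.

## A1. Worst-Case Size in Finite Samples

Condition on $(X,Z)$. Let $P$ be the law of $W$. Let $Q_b$ be the law obtained by replacing $v_j$ with $\bar v_b$ for all $j>m$. For $j>m$, write $u_j=v_j/\bar v_b-1$, so that $\sum u_j=0$ and $\sum u_j^2=D_b^2$. The variables $\zeta_j=W_j/\sqrt{v_j}$ are i.i.d. standard normal under $P$.

For exchangeable variables $y_j$, $j>m$, expanding the square gives

$$\mathbb E\Big(\sum u_jy_j\Big)^2=D_b^2\,(\mathbb Ey_n^2-\mathbb Ey_ny_{n-1}). \tag{A1}$$

Two lemmas on total variation prepare the proof.

**Lemma A1.** $\mathrm{TV}(P,Q_b)\le D_b$.

*Proof.* Put $x_j=1+u_j$. The squared total variation distance is at most one minus the squared Hellinger affinity. Hence

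$$\mathrm{TV}^2\le1-\prod_{j>m}\frac{2\sqrt{x_j}}{1+x_j}\le\sum_{j>m}\frac{(1-\sqrt{x_j})^2}{1+x_j}\le\sum_{j>m}(1-x_j)^2.\qquad\square$$

**Lemma A2** (Devroye et al., 2018, Theorem 1.1). Let $\Sigma_1,\Sigma_2$ be positive definite, and let $\ell_j$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$. Then

$$\mathrm{TV}\{\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\}\ge\tfrac1{100}\min\Big\{1,\Big(\sum\ell_j^2\Big)^{1/2}\Big\}.$$

**Proof of Theorem 2.** Rescale so that $\bar v_b=1$, and write $D=D_b$.

First, under any law invariant under the group, $W$ is uniform given its orbit $O$. The event $\{p\le\alpha\}$ then has conditional probability at most $\alpha_b$. Since $Q_b$ is invariant, Lemma A1 gives the upper bound in (4). This argument also covers $b=1$.

Second, let $\bar P$ be the law of $(W_1,\dots,W_m,GV)$. The orbit has the same distribution under $P$ and $\bar P$. The conditional law $\bar P_O$ is uniform. With respect to it, $P_O$ has density proportional to $L=\exp\{-\sum_{j>m}W_j^2/(2v_j)\}$.

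Let $\beta_O(a)$ be the largest power against $P_O$ among randomized level-$a$ tests of $\bar P_O$. Every statistic satisfies $P_O(p\le\alpha)\le\beta_O(\alpha_b)$. By the Neyman–Pearson lemma, equality holds for the following statistics, which almost surely have no ties.

- For the discrete test, use the rank of $W$ within its orbit according to $L$, with ties broken lexicographically.
- For the continuous test, use $L$ if $D>0$, and $W_n$ if $D=0$.

These statistics are measurable in $(X,Y)$, which proves the last assertion of the theorem.

The function $\beta_O(a)-a$ is concave and nonnegative on $[0,1]$, with maximum $\mathrm{TV}(P_O,\bar P_O)$. It is therefore at least $a(1-a)$ times this maximum. Averaging over $O$ gives

$$\mathrm{size}_n(\alpha\mid X)-\alpha_b\ge\alpha_b(1-\alpha_b)\,\mathrm{TV}(P,\bar P).$$

For any permutation $\pi$ of the last $b$ coordinates, invariance of $\bar P$ gives $\mathrm{TV}(P,\pi P)\le2\,\mathrm{TV}(P,\bar P)$. By Jensen's inequality for a uniform $\pi$, some $\pi$ satisfies

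$$\sum_{j>m}(v_{\pi(j)}/v_j-1)^2\ge\sum_{j>m}(1/v_j-1)^2=:D'^2.$$

If $D'\le1/2$, then these $v_j$ are at most $2$, so $D\le2D'$. In all cases, therefore, $\min(1,D')\ge\min(1,D)/2$. Lemma A2 yields $\mathrm{TV}(P,\bar P)\ge\min(1,D)/400$, which completes (4).

Third, suppose $D\ge1$. Take

$$T=\sum_{j>m}u_jW_j^2=\sum u_j\zeta_j^2+\sum u_j^2\zeta_j^2.$$

The first sum on the right has mean zero and variance $2D^2$. For the second sum, $\mathbb E\exp(-s\sum u_j^2\zeta_j^2/D^2)\le(1+2s)^{-1/2}$ for $s>0$. Taking $s=1/(2x)$ gives $\Pr(\sum u_j^2\zeta_j^2\le xD^2)\le\sqrt{ex}$.

Given $G$, each coordinate of $GV$ is Gaussian, with variance a convex combination of the $v_j$. The weights have mean $1/b$. By Jensen's inequality, each coordinate has fourth moment at most $3b^{-1}\sum_{j>m} v_j^2=3(1+D^2/b)$. Also $D\le\sum_{j>m} v_j=b$. By (A1), the permuted statistic satisfies $\mathbb E(T^{\rm p})^2\le6D^3$. For any $x>0$,

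$$\mathbb Ep=\Pr(T^{\rm p}\ge T)\le\Pr(T^{\rm p}\ge xD^2)+\Pr(T<xD^2)\le\frac6{x^2D}+\frac2{x^2D^2}+\sqrt{2ex}.$$

With $x=D^{-2/5}$, this is at most $11D^{-1/5}$. Markov's inequality finishes the proof. $\square$

## A2. Large-Sample Validity and Its Failure

For $r>1$ and $0\le q<n$, with constants depending only on $r$,

$$\sum_{j=q+1}^nj^{-r}\asymp(q+1)^{-r}\min(n-q,q+1). \tag{A2}$$

The next two lemmas supply upper and lower bounds for $D_b$.

**Lemma A3.** If $\lambda_k\le Mk^{-\rho}$, then $\mathbb Ec_j\le C_\rho Mnj^{-\rho}$ for all $j\le n$, and

$$\mathbb E\Big(\sum_{j>q}c_j^2\Big)^{1/2}\le C_\rho Mn\Big(\sum_{j=q+1}^nj^{-2\rho}\Big)^{1/2}.$$

*Proof.* Let $N=\lfloor j/2\rfloor$. The first $N$ Mercer terms contribute a matrix of rank at most $N$ to $K_n$. The remainder $R_N$ is positive semidefinite, and $\mathbb E\,\mathrm{tr}R_N=n\sum_{k>N}\lambda_k$. Weyl's inequality gives $c_j\le\mathrm{tr}R_N/(j-N)$, which proves the first bound.

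For the second bound, use $\sum_{j>q}c_j^2\le c_{q+1}\sum_{j>q}c_j$. By Cauchy–Schwarz, the expectation is at most $(\mathbb Ec_{q+1}\sum_{j>q}\mathbb Ec_j)^{1/2}$. Now apply (A2) with $r=\rho$ and $r=2\rho$. $\square$

**Lemma A4.** Let $a>0$. Suppose $k$ indices $j>m$ have $\xi_nc_j\ge a$, and $k$ indices $j>m$ have $\xi_nc_j\le a/2$. Then $D_b^2\ge k\min(1,a)^2/32$.

*Proof.* Pair the two sets of indices. The variances $x>y$ in a pair satisfy $1-y/x\ge a/(2+2a)\ge\min(1,a)/4$. The pair contributes to $D_b^2$ at least

$$\min_t\{(tx-1)^2+(ty-1)^2\}=\frac{(x-y)^2}{x^2+y^2}\ge\frac12(1-y/x)^2.\qquad\square$$

**Proof of Theorem 1.** Since $\bar v_b\ge\sigma_0^2$, and centering reduces a sum of squares,

$$D_b\le\xi_nd_b\le\xi_n\Big(\sum_{j>m}c_j^2\Big)^{1/2}. \tag{A3}$$

Part (i) follows from Theorem 2 and Lemma A3.

For (ii) and (iii), pass to a subsequence on which $\Delta_n$ tends to its upper limit, $m/n\to\ell$, and $b$ is constant or tends to infinity. It suffices to find a kernel with the following properties along a further subsequence.

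- (a) $\liminf\Pr(D_b\ge c)>0$ for some $c>0$.
- (b) If $b\to\infty$ and $\Delta_n\to\infty$, then $D_b\to\infty$ in probability.

Theorem 2 then gives all the conclusions, because $\alpha_b=1/2$ when $\alpha=1/2$ and $b\ge2$, and $\alpha_b\to\alpha$ when $b\to\infty$.

*Case 1: $\ell=0$.* By (A2), this is the only possible case when $\gamma<\rho-1/2$. Let $K$ be any regular kernel, for example the cosine kernel of Section 2.1. Choose integers $k$ with $m+1\le k=o(n)$.

Let $\Psi_N$ denote the $n\times N$ matrix $(\psi_l(X_i))$. By independence and (3),

$$\mathbb E\|\Psi_{3k}^\top\Psi_{3k}/n-I\|_F^2\le\frac1n\,\mathbb E\Big\{\sum_{l\le3k}\psi_l(X_1)^2\Big\}^2\le\frac{9Ak^2}n=o(k).$$

With probability tending to one, at most $k$ eigenvalues of $\Psi_{3k}^\top\Psi_{3k}/n$ are therefore below $1/2$. Since $K_n\succeq\lambda_{3k}\Psi_{3k}\Psi_{3k}^\top$, on this event

$$\xi_nc_{2k}\ge a:=\xi_nn\lambda_{3k}/2\asymp n^\gamma k^{-\rho}.$$

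On the other hand, Lemma A3 gives $\xi_nc_{n-k+1}=O_P(n^{\gamma-\rho})=o_P(a)$.

Apply Lemma A4 to the indices $k+1,\dots,2k$ and the last $k$ indices. Take $k=L(m+1)$ for an integer $L$, and note that $\Delta_n^2\asymp n^{2\gamma}(m+1)^{1-2\rho}$. With probability tending to one,

$$D_b^2\gtrsim\min(k,n^{2\gamma}k^{1-2\rho})\gtrsim\min(L,L^{1-2\rho}\Delta_n^2).$$

Taking $L=1$ proves (a). Letting $L\to\infty$ sufficiently slowly proves (b).

*Case 2: $\ell>0$.* Now $\Delta_n^2\asymp b\,n^{2(\gamma-\rho)}$. We construct a kernel for which some of the last $b$ eigenvalues are negligible, while the others are at least of order $n^{1-\rho}$.

Thin the subsequence to $n_1<n_2<\cdots$ so that

$$n_{s+1}\ge2n_s,\qquad\sum_{t>s}n_t^{1-\rho}=o(n_s^{-\rho}).$$

Since $b/n$ converges, we can also arrange that there are nonincreasing numbers $\theta_s\in[b_{n_s}/(4n_s),\,b_{n_s}/(2n_s)]$. Put $N_s=4n_s$.

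Let $\phi_1,\phi_2,\dots$ be the Rademacher functions on $[0,1]$, which are independent fair signs under $\mu$. Choose a continuous $h_s:[0,1]\to[0,1]$ that vanishes on $[0,\theta_s]$ and at all multiples of $2^{-N_s}$. Require it to equal one on $(\theta_s,1]$ outside a set of measure at most $n_s^{-2}$. Define

$$K=\sum_sK^{(s)},\qquad K^{(s)}(x,x')=N_s^{-\rho}h_s(x)h_s(x')\sum_{l\le N_s}\phi_l(x)\phi_l(x').$$

Each term is a continuous kernel bounded by $N_s^{1-\rho}$, so $K$ is a kernel. The integral operator of $K^{(s)}$ has rank at most $N_s$. By Bessel's inequality, its norm is at most $N_s^{-\rho}$. The terms with $N_s<k/2$ have total rank less than $k$, and the other terms have total norm at most $2(k/2)^{-\rho}$. Hence $\lambda_k\le2^{1+\rho}k^{-\rho}$.

Take $n=n_s$, and let $B=\#\{i:X_i\le\theta_s\}\sim\mathrm{Bin}(n,\theta_s)$. With probability tending to one, $h_s(X_i)=1$ at the other $n-B$ points.

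The $n\times4n$ matrix $F=(\phi_l(X_i))$ has i.i.d. fair signs as entries. By Bai and Yin (1993), $\lambda_{\min}(FF^\top/N_s)\to(1-\sqrt{1/4})^2=1/4$ in probability. Apply the min–max principle to vectors supported on those $n-B$ points. With probability tending to one,

$$\xi_nc_j\ge a:=\xi_nN_s^{1-\rho}/5\asymp n^{\gamma-\rho}\qquad(j\le n-B).$$

On the $B$ points in $[0,\theta_s]$, every $K^{(t)}$ with $t\le s$ vanishes. The corresponding principal submatrix of $K_n$ has trace at most $n\sum_{t>s}N_t^{1-\rho}=o(n^{1-\rho})$. By the min–max principle again, for large $s$ we have $\xi_nc_j\le a/2$ for all $j>n-B$.

If $b\to\infty$, then $B/b\in[1/8,3/4]$ with probability tending to one. If $b\ge2$ is constant, then $\Pr(B=1)$ is bounded away from zero. On these respective events, apart from a set of vanishing probability, Lemma A4 gives

$$D_b^2\ge\min(B,b-B)\min(1,a)^2/32\gtrsim\min(b,\Delta_n^2).$$

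This proves (a) and (b). $\square$

**Proof of Proposition 1.** Setting the mean of $V$ to zero gives an invariant law, under which the test has level $\alpha$. The true law is a Gaussian shift of this law, of standardized length $\sqrt\omega$. The Neyman–Pearson lemma gives the first bound.

With $T=(\Gamma_2^\top\mathbf f_0)^\top V$, the continuous test is the one-sided $t$-test with $b-1$ degrees of freedom and noncentrality $\sqrt\omega$. Its rejection probability tends to $\Phi(z_\alpha+\sqrt\omega)$.

For $g$ in the RKHS, the reproducing property gives $(a^\top\mathbf g)^2\le\|g\|_K^2\,a^\top K_na$. Maximizing over unit vectors $a$ in the span of $e_{q+1},\dots,e_n$ yields

$$\sum_{j>q}(e_j^\top\mathbf g)^2\le c_{q+1}\|g\|_K^2. \tag{A4}$$

The last bound follows from (A4), Lemma A3 and $\Phi(z_\alpha+x)\le\alpha+x$. $\square$

**Proof of Corollary 1.** The proof of Theorem 2 applies to any positive semidefinite matrix in place of $K_n$. The $j$th eigenvalue of $\Sigma^{-1/2}K_n\Sigma^{-1/2}$ equals that of $K_n^{1/2}\Sigma^{-1}K_n^{1/2}$, so it is at most $c_j/\lambda_{\min}(\Sigma)$. Now use (A3) and Lemma A3. $\square$

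## A3. Regular Kernels and the Size at the Threshold

Summing (3) over dyadic blocks gives

$$\sup_x\sum_{k>N}\lambda_k\psi_k(x)^2\lesssim N^{1-\rho}. \tag{A5}$$

Recall $\Psi_N$ and $R_N$ from Appendix A2. The following consequences of matrix concentration serve both Theorems 3 and 4.

**Lemma A5.** Let $K$ be regular and $1\le N=o(n/\log n)$. Then:

- (a) $\|\Psi_N^\top\Psi_N/n-I\|=o_P(1)$;
- (b) $\|R_N\|=O_P(nN^{-\rho})$;
- (c) $\max_{j\le N}|c_j/(n\lambda_j)-1|=o_P(1)$;
- (d) $\max_i\sum_{j\le N}e_{ji}^2=O_P(N/n)$, where $e_{ji}$ is the $i$th entry of $e_j$.

*Proof.* For every $N$, the matrix $\Psi_N^\top\Psi_N$ has mean $nI$ and is a sum of independent positive semidefinite matrices of norm at most $AN$. For such sums, the matrix Chernoff inequalities (Tropp, 2015, Theorem 5.1.1) give, for $0<x<1$,

$$\Pr(\|\Psi_N^\top\Psi_N/n-I\|>x)\le2Ne^{-x^2n/(3AN)},\qquad\mathbb E\|\Psi_N\|^2\le2n+AN\log N.$$

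The first inequality proves (a). The second proves (b), since

$$\mathbb E\|R_N\|\le\sum_{i\ge0}\lambda_{2^iN}\,\mathbb E\|\Psi_{2^{i+1}N}\|^2\lesssim N^{-\rho}\{n+N\log(2N)\}.$$

For (c), choose $N'$ with $N\ll N'\ll n/\log n$. By (a), the $j$th eigenvalue of $K_n-R_{N'}$ is $n\lambda_j\{1+o_P(1)\}$, uniformly in $j\le N'$. By (b), $\|R_{N'}\|=o_P(n\lambda_N)$. Weyl's inequality gives (c).

For (d), let $w$ be a unit vector in the span of $e_1,\dots,e_N$. All the following bounds are uniform in $w$. We can write $w=K_na$, where

$$a^\top R_Na\le a^\top K_na\le1/c_N=O_P(N^\rho/n).$$

Thus $w=\Psi_N\theta+R_Na$ for some $\theta$. By (b) and (A5),

$$\|R_Na\|^2\le\|R_N\|/c_N=O_P(1),\qquad\|R_Na\|_\infty^2\le\max_i(R_N)_{ii}/c_N=O_P(N/n).$$

Hence $\|\Psi_N\theta\|=O_P(1)$, and (a) gives $\|\theta\|^2=O_P(1/n)$. By (3), $\|\Psi_N\theta\|_\infty^2=O_P(N/n)$. Finally, $\sum_{j\le N}e_{ji}^2=\sup_ww_i^2$. $\square$

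**Proof of Theorem 3.** Put $h^2=M^2\tau^2t^{1-2\rho}/(2\rho-1)$.

First, we find the limit of $D_b$. For a fixed integer $L$, Lemma A5(c) gives, in probability,

$$\sum_{m<j\le Lm}(\xi_nc_j)^2\to h^2(1-L^{1-2\rho}).$$

Lemma A3 gives $\mathbb E\{\sum_{j>Lm}(\xi_nc_j)^2\}^{1/2}\lesssim L^{1/2-\rho}$. Letting $L\to\infty$ shows that $\sum_{j>m}(\xi_nc_j)^2\to h^2$. The same lemma gives $\xi_nc_{m+1}=O_P(m^{-1/2})$ and $b(\xi_n\bar c_b)^2=O_P(m/n)$. Therefore $D_b\to h$ and $\max|u_j|\to0$ in probability.

By the subsequence principle and bounded convergence, it suffices to treat deterministic designs having these two limits. Rescale so that $\bar v_b=1$.

Second, let $U=\mathrm{diag}(u_j)$ and $T(V)=V^\top UV$. Under $Q_b$, Lyapunov's theorem and a Taylor expansion give

$$T\Rightarrow\mathcal N(0,2h^2),\qquad\log\frac{dP}{dQ_b}=\frac T2-\frac{h^2}4+o_P(1).$$

So $P$ is contiguous to $Q_b$. By Le Cam's third lemma, $T\Rightarrow\mathcal N(h^2,2h^2)$ under $P$. The power of the most powerful level-$\alpha$ test of $Q_b$ against $P$ therefore tends to $\Phi(z_\alpha+h/\sqrt2)$. Every partial permutation test has level $\alpha$ under $Q_b$, so this limit bounds the worst-case size from above.

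Third, we show that $T$ attains the bound. Let $G,G'$ be independent uniform group elements, and fix $x,y\in\mathbb R$. The matrix $xG^\top UG+yG'^\top UG'$ has trace zero and operator norm $o(1)$. Its squared Frobenius norm has the law of

$$(x^2+y^2)D_b^2+2xy\sum_ju_j(G^\top UG)_{jj}.$$

The diagonal entries of $G^\top UG$ are exchangeable, and their squares sum to at most $D_b^2$. By (A1), the last sum has second moment at most $2D_b^4/b\to0$.

Apply Lyapunov's theorem conditionally on $(G,G')$. It follows that under $Q_b$, the pair $(T(GV),T(G'V))$ converges to two independent $\mathcal N(0,2h^2)$ variables. As in Hoeffding (1952), this implies that the randomization distribution function has mean tending to that of $\mathcal N(0,2h^2)$ and variance tending to zero at each point. Hence

$$p=1-\Phi\{T/(\sqrt2h)\}+o_P(1)$$

under $Q_b$, and by contiguity under $P$. Consequently $P(p\le\alpha)\to\Phi(z_\alpha+h/\sqrt2)$, which is the stated limit. $\square$

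## A4. Power under Alternative Hypotheses

**Proof of Theorem 4(i).** Fix any sequence $g=g_n\in\mathcal A(r_n)$, and put $\Lambda=n\|g\|_\mu^2$. Both $\sqrt J$ and $nJ^{-\rho}$ are of order $nr_n^{*2}=o(\Lambda)$.

First, split the expansion of $g$ at index $J$. By (3) and (A5),

$$\|g\|_\infty^2\lesssim J\|g\|_\mu^2+J^{1-\rho}\lesssim J\|g\|_\mu^2=o(\Lambda).$$

The variable $\|\mathbf g\|^2$ has mean $\Lambda$ and variance at most $\Lambda\|g\|_\infty^2$. Hence $\|\mathbf g\|^2=\Lambda\{1+o_P(1)\}$.

Second, we bound the signal captured by $\Pi$. Write $\|\Pi_0S\mathbf g\|^2=s^\top Bs$, where $B=\mathrm{diag}(\mathbf g)\Pi_0\,\mathrm{diag}(\mathbf g)$. The matrix $\Gamma_2\Gamma_2^\top-\Pi_0$ is a projection of rank one. Lemma A5(d) therefore gives

$$\mathbb E(s^\top Bs\mid X)\ge\kappa_0\,\mathrm{tr}B\ge\kappa_0\big[\{1-o_P(1)\}\|\mathbf g\|^2-\|g\|_\infty^2\big].$$

Given $X$, the $s_i$ are independent and bounded. Expanding around $\bar s=\mathbb E(s\mid X)$ gives

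$$\mathrm{Var}(s^\top Bs\mid X)\lesssim\|B\bar s\|^2+\|B\|_F^2\le2\|g\|_\infty^2\|\mathbf g\|^2=o_P(\Lambda^2).$$

Also, $(\Pi_0-\Pi)Se_j=0$ for $j\le J$. By (A4) and Lemma A3, $\|(\Pi_0-\Pi)S\mathbf g\|^2\le c_{J+1}=o_P(\Lambda)$. Combining these bounds,

$$\|\Pi S\mathbf g\|^2\ge\{\kappa_0-o_P(1)\}\Lambda. \tag{A6}$$

Third, condition on $(X,Z)$. We have $T=\|\tilde\Pi V\|^2$, where $\tilde\Pi=\Gamma_2^\top\Pi\Gamma_2$ is a projection of some rank $q\le J$ with $\tilde\Pi\mathbf 1=0$. The mean of $V$ is $a=\Gamma_2^\top S\mathbf g$.

By Lemma A1, we may replace the covariance of $V$ by $\bar v_bI$, at a total variation cost of $D_b$. Lemma A3, (A3) and $\Delta_n\to0$ give $D_b=o_P(1)$ and $\bar v_b=\sigma_0^2+o_P(1)$.

After this replacement, and given $G$, both $T/\bar v_b$ and $T^{\rm p}/\bar v_b$ are noncentral $\chi_q^2$ variables. Their noncentralities are $\|\Pi S\mathbf g\|^2/\bar v_b$ and $\|\tilde\Pi Ga\|^2/\bar v_b$, respectively. Their variances are $O_P(J+\Lambda)=o_P(\Lambda^2)$.

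The vector $Ga$ is exchangeable. Its second moment matrix thus acts on $\mathbf 1^\perp$ as a scalar, which is at most $\|a\|^2/(b-1)$. So

$$\mathbb E_G\|\tilde\Pi Ga\|^2\le J\|\mathbf g\|^2/(b-1)=o_P(\Lambda).$$

Together with (A6), this gives $T-T^{\rm p}\ge\{\kappa_0-o_P(1)\}\Lambda$. Hence $\mathbb Ep=\Pr(T^{\rm p}\ge T)\to0$. The sequence $g_n$ was arbitrary, which proves (i). $\square$

**Proof of Theorem 4(ii).** Increasing $r_n$ shrinks $\mathcal A(r_n)$, so we may assume $r_n\ge r_n^*/\log n$. For a small constant $c>0$, put $N=\lfloor cr_n^{-2/\rho}\rfloor$. Then $N\to\infty$ and $N=o(n/\log n)$.

Draw $g=t\sum_{k\le N}\theta_k\psi_k$, with i.i.d. standard normal $\theta_k$ and $t^2=2r_n^2/N$. Then $\|g\|_\mu^2/r_n^2\to2$ in probability, and $\|g\|_K^2\le\|g\|_\mu^2/\lambda_N$. For $c$ small enough, $g\in\mathcal A(r_n)$ with probability tending to one. It therefore suffices to bound the rejection probability under this mixture.

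Given $(X,Z)$, the mixture law of $(W_j/\sqrt{v_j})_{j\le n}$ is

$$P_1=\mathcal N(0,I+BB^\top),\qquad B=t\,\mathrm{diag}(v_j^{-1/2})\Gamma^\top S\Psi_N.$$

Let $B_1$ and $B_2$ consist of the first $m$ and last $b$ rows of $B$. Define

$$P_0=\mathcal N(0,I_m+B_1B_1^\top)\otimes\mathcal N(0,I_b).$$

Under $P_0$, the vector $V$ has its null law and is independent of the retained coordinates. The first step in the proof of Theorem 2 therefore gives $P_0(p\le\alpha)\le\alpha+D_b$.

Put $F=B^\top B$ and $F_2=B_2^\top B_2$. The Gaussian formula for the Kullback–Leibler divergence and the concavity of $\log\det$ give

$$\begin{aligned}2\,\mathrm{KL}(P_1\|P_0)&=\mathrm{tr}F_2+\log\det(I+F-F_2)-\log\det(I+F)\\&\le\mathrm{tr}\big[\{I-(I+F)^{-1}\}F_2\big]\le\|F\|\,\mathrm{tr}F_2.\end{aligned}$$

Lemma A5(a) gives $\|F\|=O_P(nt^2)$. Since the signs are fair and independent of $X$,

$$\mathbb E(\mathrm{tr}F_2\mid X)\le\frac{t^2}{\sigma_0^2}\sum_i(\Gamma_2\Gamma_2^\top)_{ii}\sum_{k\le N}\psi_k(X_i)^2\le\frac{At^2bN}{\sigma_0^2}.$$

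Hence

$$\mathrm{KL}(P_1\|P_0)=O_P(nbNt^4)=O_P(nb\,r_n^{4+2/\rho})=o_P(1).$$

By Pinsker's inequality, $P_1(p\le\alpha)\le\alpha+o_P(1)$. Bounded convergence completes the proof. $\square$

## A5. Data-Driven Permutation Size

**Proof of Theorem 5.** Condition on $(X,Z)$. Put $\epsilon=\eta^{1/3}$ and $b_0=\max\{b\le n-1:D_b\le\epsilon\}$.

First, fix $b\le b_0$. The event $\{\hat b=b\}$ depends only on the $\hat D_{b'}$ with $b'\ge b$. These are unchanged by orthogonal transformations of the last $b$ coordinates, and so is the law $Q_{b_0}$. Conditioning on the orbit gives

$$Q_{b_0}(\hat p\le\alpha,\ \hat b=b)\le\alpha\,Q_{b_0}(\hat b=b).$$

Summing over $b\le b_0$ and applying Lemma A1,

$$P(\hat p\le\alpha,\ \hat b\le b_0)\le\alpha+\epsilon.$$

Second, we bound $P(\hat b>b_0)$. Let

$$R=\max_{b\le n-1}\frac1b\sum_{j>n-b}\zeta_j^2,$$

which is independent of $\zeta_1$. Averages of i.i.d. variables form a reverse martingale, so Doob's inequality gives $\Pr(R>x)\le1/x$. Thus $\mathbb E\sqrt R\le2$.

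For every $b\le n-1$,

$$W_1^2/c_1\ge\sigma_0^2\xi_n\zeta_1^2,\qquad\hat v_b\le\bar v_b(1+D_b)R,\qquad D_b=\sigma_0^2\xi_nd_b/\bar v_b.$$

Hence $\hat D_b\ge\zeta_1^2D_b/\{(1+D_b)R\}$. If $\hat b>b_0$, then $D_{\hat b}>\epsilon$ and $\hat D_{\hat b}\le\eta$. This forces $\zeta_1^2\le2\eta R/\epsilon$. Since $\Pr(\zeta_1^2\le x)\le\sqrt x$,

$$P(\hat b>b_0)\le2\sqrt{2\eta/\epsilon}\le3\eta^{1/3}.$$

Adding the two bounds proves the first assertion.

For the second assertion, $c_1\ge\lambda_1\sum_i\psi_1(X_i)^2$. Since $\gamma\ge0$, it follows that $1/c_1=O_P(1/n)=O_P(\xi_n)$. Therefore

$$W_1^2/c_1=\sigma_0^2(\xi_n+1/c_1)\zeta_1^2=O_P(\xi_n).$$

Also, $\hat v_{b_n}\ge\sigma_0^2b_n^{-1}\sum_{j>n-b_n}\zeta_j^2$, so $1/\hat v_{b_n}=O_P(1)$. By (A3) and Lemma A3,

$$\hat D_{b_n}=O_P(\Delta_n)=o_P(\eta_n).$$

Hence $\hat b\ge b_n$ with probability tending to one. $\square$
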